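# Finding solutions of a generalized Nash equilibrium problem when the weights of the players are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Nash equilibrium problem (GNEP) with a shared closed convex feasible set, pseudo-convex losses and a continuous pseudo-gradient. Matioli, Sosa and Yuan proved that the cluster points of their projection algorithm are equilibria when certain convex sets have a common point. For a modified algorithm, we show that it suffices to have this property after the players are rescaled by unknown positive weights, and that the whole sequence then converges. A second, randomized algorithm treats convex bodies and Hölder continuous pseudo-gradients that are quasimonotone for unknown weights with ratios at most a given $\kappa$. It finds an $\varepsilon$-equilibrium with an expected number of evaluations and convex subproblems polynomial in the dimension, $\ln(\kappa/\varepsilon)$, the inverse Hölder exponent and the logarithms of the other constants. With four or more players, no such bound holds under the weighted intersection hypothesis alone.

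*Key words and phrases.* Generalized Nash equilibrium problem, convex feasibility problem, normalized equilibrium, quasimonotonicity, projection methods.

## 1. Introduction

In a generalized Nash game, the choices of the rivals affect both the loss of a player and the strategies available to that player. We consider the case in which all players share one feasible set.

Let $I=\{1,\dots,N\}$, $N\ge2$, be the set of players, and write $x=[x_i]_{i\in I}\in\mathbb R^n$ with $x_i\in\mathbb R^{n_i}$. The vector $x(i,\rho)$ is obtained from $x$ by replacing $x_i$ with $\rho$. The feasible set $K\subset\mathbb R^n$ is nonempty, closed and convex, and $K_i(x)=\{\rho:x(i,\rho)\in K\}$. Throughout, the loss $h_i$ is differentiable and pseudo-convex in $x_i$, and $F_i=\nabla_ih_i$ is continuous on $K$. The GNEP asks for $\bar x\in K$ such that each $\bar x_i$ solves
$$\min h_i(\bar x(i,\rho))\quad\text{subject to}\quad\rho\in K_i(\bar x).$$

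Matioli, Sosa and Yuan [11] adapted a projection method of Iusem and Sosa [9] to this problem. With $F=[F_i]_{i\in I}$, their method selects points $y^m\in K$ and projects onto the sets $\{x\in K:\langle F(y^m),y^m-x\rangle\ge0\}$. Their main result [11, Theorem 3.4] assumes that all but finitely many of these sets have a common point. It concludes that each cluster point $x^*$ locally minimizes $y\mapsto\langle F(y),y-x^*\rangle$ on $K$, and hence solves the GNEP.

This hypothesis follows from the Minty condition, which requires a common point for all $y\in K$. Under that condition, Ye and He [13] and Burachik and Díaz Millán [5] obtained convergence of a whole sequence to a solution of the variational inequality. Anagnostides, Farina, Sandholm and Zhang [1] obtained a polynomial-time algorithm for Lipschitz $F$.

Multiplying each $h_i$ by a weight $r_i>0$ preserves the equilibria, but it can destroy these hypotheses. Conditions that need only hold for some weights go back to Rosen [12]. Weighted Minty conditions are treated in [1] for harmonic games and for two-player games, where $K$ is a product. For a product, the variables $(r,[r_ix_i])$ range over a convex set, and the weighted inequalities are linear in them. With shared constraints this set is generally not convex.

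We prove three results for shared constraints and unknown weights.

1. A modification of the algorithm of [11] needs the intersection hypothesis only for some unknown weights, and its whole sequence converges to an equilibrium (Theorem 3.3).
2. If $K$ is a convex body, and $F$ is Hölder continuous and quasimonotone for unknown weights in a known range, then the GNEP can be solved approximately at expected cost polynomial in $n$ and $\ln(1/\varepsilon)$ (Theorem 4.5).
3. For $N\ge4$, the weighted Minty condition alone does not allow such a bound (Proposition 5.1).

The second result is the most delicate. A violation of monotonicity gives a linear inequality in the weights, which can serve as a cut; Daskalakis, Farina and Zhang [7] use cuts of this kind on families of monotone operators. A violation of quasimonotonicity excludes only an intersection of two half-spaces, which may be very thin. We nevertheless obtain a linear cut from it, in the *inverse* weights.

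Section 2 collects basic facts. Sections 3 and 4 present the two algorithms with their analysis. The last section contains an example and the lower bound.

## 2. Previous results

For $r\in\mathbb R^N$ with positive entries and $x,y\in K$, define
$$F^r=[r_iF_i]_{i\in I},\qquad f_r(y,x)=\langle F^r(y),y-x\rangle,$$
$$L_r(y)=\{x\in K:f_r(y,x)\ge0\},\qquad g_r(x)=\sup_{y\in K}\langle F^r(x),x-y\rangle .$$
The setting of [11] is $r=\mathbf 1=(1,\dots,1)$. We write CFP($r$) for the convex feasibility problem of finding a point of $\bigcap_{y\in K}L_r(y)$. The Euclidean projection onto $C$ is denoted by $P_C$. The Cauchy–Schwarz inequality gives
$$|f_r(y,x)-f_{r'}(y,x)|\le\|r-r'\|_\infty\|F(y)\|\,\|y-x\|.\tag{1}$$

An operator $G$ is *quasimonotone* on $K$ if, for $x,y\in K$, $\langle G(x),y-x\rangle>0$ implies $\langle G(y),y-x\rangle\ge0$. It is *pseudomonotone* if $\langle G(x),y-x\rangle\ge0$ already implies this conclusion.

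We call $x\in K$ an *$\varepsilon$-equilibrium* if $\langle F_i(x),x_i-\rho\rangle\le\varepsilon$ for all $i\in I$ and $\rho\in K_i(x)$. If each loss is convex in its player's variable, no player can then gain more than $\varepsilon$.

The first lemma is the weighted form of [11, Lemma 2.3].

**Lemma 2.1.** *Let $x\in K$.*

1. *If $g_r(x)\le\varepsilon$, then $x$ is an $(\varepsilon/\min_ir_i)$-equilibrium.*
2. *If $x$ is a local minimizer of $f_r(\cdot,x)$ over $K$, then $g_r(x)=0$ and $x$ solves the GNEP.*

*Proof.* For item 1, take $y=x(i,\rho)$ in the definition of $g_r$. For item 2, let $y\in K$. For small $t>0$ we have $\langle F^r(x+t(y-x)),y-x\rangle\ge0$. Letting $t\to0$ shows that $g_r(x)=0$. Now use item 1 and pseudo-convexity. □

Next we recall the shallow-cut ellipsoid step (see [8]).

**Lemma 2.2.** *Let $E=\{c+Az:\|z\|\le1\}\subset\mathbb R^k$, with $A$ invertible. Consider a closed half-space whose boundary contains a point $c+Az^0$ with $\|z^0\|\le1/(4k)$. Its intersection with $E$ lies in an explicit ellipsoid of volume at most $e^{-1/(11k)}\operatorname{vol}E$.*

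*Proof.* Put $\beta=1/(4k)$ and $\lambda=1/(2k)$. We may assume that $E$ is the unit ball and that the half-space lies in $\{z_1\ge-\beta\}$. Points of the intersection satisfy $\|z\|^2+\lambda(z_1+\beta)(z_1-1)\le1$. After completing the square, this reads
$$(1+\lambda)(z_1-b)^2+\sum_{i>1}z_i^2\le q$$
for some $b$, with $q\le1+\lambda\beta+\lambda^2/4=1+3/(16k^2)$. The squared ratio of volumes is
$$q^k/(1+\lambda)\le e^{3/(16k)-3/(8k)}\le e^{-2/(11k)}.\qquad\square$$

To *cut* $E$ with such a half-space means to replace $E$ by this ellipsoid.

The next lemma is a constructive form of the argument behind Berge's intersection theorem [4]. Points of the kind it produces occur in the existence theory of Aussel and Hadjisavvas [2].

**Lemma 2.3.** *Let $Y\subset\mathbb R^n$ be finite and nonempty, $G:Y\to\mathbb R^n$ and $\gamma>0$. Suppose that $\max_{y\in Y}\langle G(y),x-y\rangle>\gamma$ for all $x\in\operatorname{co}Y$. Then $O(|Y|^2)$ linear programs yield $Y'\subset Y$ and $x\in\operatorname{co}Y'$ such that $\langle G(y),x-y\rangle>\gamma$ for every $y\in Y'$.*

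*Proof.* For nonempty $Y'\subset Y$, consider the linear program
$$v(Y')=\min_{x\in\operatorname{co}Y'}\ \max_{y\in Y'}\langle G(y),x-y\rangle .$$
We have $v(Y)>\gamma$, while $v=0$ on singletons. Starting from $Y$, delete one point at a time for as long as some deletion keeps $v>\gamma$. Let $Y'$ be the final set, so that $|Y'|\ge2$, and let $x$ be optimal for $Y'$.

Suppose that $\langle G(y),x-y\rangle<v(Y')$ for some $y\in Y'$. Let $p$ be optimal for $Y'\setminus\{y\}$, whose value is at most $\gamma$. A small step from $x$ towards $p$ makes every term of the maximum smaller than $v(Y')$, which is impossible. Thus all terms equal $v(Y')>\gamma$ at $x$. □

## 3. The Algorithm

As in [11], an iteration performs an inexact local minimization and a projection onto a convex set. In addition, we store earlier points $y^m$ and search over $N+1$ scalars: the weights and a bound $t$ on the distance to the initial point $x^0\in K$. The scalar $t$ is what forces the whole sequence to converge.

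The data are sequences $0<\varepsilon_m\downarrow0$ and $0<\delta_m\uparrow\delta<\infty$, and a closed set of allowed weights $\mathcal R\subset[1,\infty)^N$ containing $\mathbf 1$. When nothing is known about the weights, take $\mathcal R=[1,\infty)^N$.

A *cell of level* $j\ge0$ is a cube
$$Q=\prod_{i=1}^{N+1}[a_i2^{-j},(a_i+1)2^{-j}]\subset[1,\infty)^N\times[0,\infty),\qquad a_i\in\mathbb Z .$$
Its points are written $(r,t)$. Let $\ell_Q=2^{-j}$, let $r_Q$ be its coordinatewise smallest $r$, and let $t_Q$ be its largest $t$. The cells containing $Q$ are its *ancestors*. To order two cells of the same level, take the lowest level at which their ancestors differ, and compare the vectors $(a_i)$ of these ancestors lexicographically.

For finite $Y\subset K$, define the compact convex set
$$C(Q,Y)=\{x\in K\cap\bar B(x^0,t_Q):\ f_{r_Q}(y,x)\ge-\ell_Q\|F(y)\|(\|y-x^0\|+t_Q)\ \ \forall y\in Y\}.$$
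Given $Y$ and an integer $p\ge1$, a cell $Q$ is *admissible* if it lies in $[1,p+1]^N\times[0,p]$, meets $\mathcal R\times\mathbb R$, and has $C(Q,Y)\ne\emptyset$.

**Algorithm 3.1.**

**Initial step:** Set $r^0=\mathbf 1$, $p=1$ and $Y=\emptyset$.

**Iterative step:** Given $(r^m,x^m)$, put $j_m=\lceil2\log_2(m+1)\rceil$.

a) Find $y^m\in K\cap\bar B(x^m,\delta_m)$ with
$$f_{r^m}(y^m,x^m)\le\min\{f_{r^m}(y,x^m):y\in K\cap\bar B(x^m,\delta_m)\}+\varepsilon_m,\tag{2}$$
and add it to $Y$.

b) If no cell of level $j_m$ is admissible, *restart*: replace $p$ by $p+\lceil\delta\rceil$ and $Y$ by $\{y^m\}$.

c) Let $Q^m$ be the first admissible cell of level $j_m$. Set $r^{m+1}=r_{Q^m}$ and $x^{m+1}=P_{C(Q^m,Y)}(x^m)$.

Each cell is checked by a convex feasibility problem. The number of cells is polynomial in $m$ for fixed $N$, but exponential in $N$. Proposition 5.1 shows that exponential dependence on $N$ is inherent in this class of games.

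**Lemma 3.1.**

1. *If $Q'\subset Q$ are cells and $Y\subset Y'$, then $C(Q',Y')\subset C(Q,Y)$.*
2. *If $(r,t)\in Q$, $x\in K\cap\bar B(x^0,t)$ and $x\in L_r(y)$ for all $y\in Y$, then $x\in C(Q,Y)$.*

*Proof.* Both items follow from (1) and $\|y-x\|\le\|y-x^0\|+\|x-x^0\|$. For the first, use $t_{Q'}\le t_Q$ and $\|r_{Q'}-r_Q\|_\infty\le\ell_Q-\ell_{Q'}$. For the second, use $t\le t_Q$ and $\|r-r_Q\|_\infty\le\ell_Q$. □

**Proposition 3.2.** *Every step of Algorithm 3.1 can be carried out.*

*Proof.* Step a) concerns a continuous function on a nonempty compact set. At the start of an iteration $\|x^m-x^0\|\le p$, so after a restart $\|y^m-x^0\|\le p$. Since $y^m\in L_{\mathbf 1}(y^m)$, Lemma 3.1(2) then gives an admissible cell of level $j_m$ containing $(\mathbf 1,\|y^m-x^0\|)$. Hence $Q^m$ and the projection exist. □

**Theorem 3.3.** *Let $\{r^m\}$, $\{x^m\}$ and $\{y^m\}$ be generated by Algorithm 3.1.*

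i) *If $\bigcap_{m>M}L_{\bar r}(y^m)\neq\emptyset$ for some $\bar r\in\mathcal R$ and some $M$, then the whole sequence $\{(r^m,x^m)\}$ converges.*

ii) *If $(r^m,x^m)\to(r^*,x^*)$, then $r^*\in\mathcal R$, the point $x^*$ minimizes $f_{r^*}(\cdot,x^*)$ over $K\cap\bar B(x^*,\delta)$, and $x^*$ solves the GNEP.*

iii) *If the GNEP has no solution, then $\{(r^m,x^m)\}$ does not converge.*

*Proof.* i) Let $\bar x$ lie in the intersection. Suppose there are infinitely many restarts. Then one of them occurs after iteration $M$ and leaves $p$ so large that $(\bar r,\|\bar x-x^0\|)\in[1,p+1]^N\times[0,p]$. By Lemma 3.1(2), admissible cells exist at all later iterations, so there is no further restart. This is a contradiction.

Thus, from some iteration on, $p$ is fixed and $Y$ increases to a set $Y_\infty$. We consider only these iterations.

By Lemma 3.1(1), the ancestor of $Q^{m+1}$ of level $j_m$ was admissible at iteration $m$, so it does not precede $Q^m$. Hence, for fixed $j$ and $j_m\ge j$, the level $j$ ancestor of $Q^m$ is nondecreasing in $m$. It ranges over a finite set, so it eventually equals a cell $A_j$. The cells $A_j$ are nested and meet in one point $(r^*,t^*)$. It follows that $r^m\to r^*$ and $t_{Q^m}\to t^*$.

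The sequence $\{x^m\}$ is bounded. Passing to the limit in the inequalities that define $C(Q^m,Y)$, we see that all its cluster points lie in
$$C^*\cap\bar B(x^0,t^*),\qquad\text{where } C^*=\bigcap_{y\in Y_\infty}L_{r^*}(y).\tag{3}$$
In particular, the closed convex set $C^*$ is nonempty. Put $z=P_{C^*}(x^0)$ and $v=\|z-x^0\|$, so that $v\le t^*$.

Suppose that $v<t^*$. Form $A_j'$ from $A_j$ by replacing its last index $a_{N+1}$ with $\lfloor2^jv\rfloor$. The cells $A'_j$ are nested and contain $(r^*,v)$. By Lemma 3.1(2), applied to $z$, they are always admissible. Since $v<t^*$, the last index of $A_j'$ never exceeds that of $A_j$, and it is smaller when $2^{-j}<t^*-v$. Fix such a $j$. Then $A'_j$ precedes $A_j$, so $A'_{j_m}$ precedes $Q^m$ for large $m$. This contradicts the choice of $Q^m$.

Therefore $v=t^*$. The set in (3) is then $\{z\}$, and $x^m\to z$.

ii) We have $\ell_{Q^m}\le(m+1)^{-2}$ and $t_{Q^m}\le1+(m+1)\lceil\delta\rceil$. Since each $Q^m$ meets $\mathcal R\times\mathbb R$ and $\mathcal R$ is closed, $r^*\in\mathcal R$.

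The sequences $\{y^m\}$ and $\{F(y^m)\}$ are bounded, and $y^m\in Y$ in step c). Hence $\liminf f_{r^{m+1}}(y^m,x^{m+1})\ge0$. Because $\{(r^m,x^m)\}$ converges, also $\liminf f_{r^m}(y^m,x^m)\ge0$.

Any $y\in K$ with $\|y-x^*\|<\delta$ lies in $\bar B(x^m,\delta_m)$ for large $m$. So (2) gives $f_{r^*}(y,x^*)\ge0=f_{r^*}(x^*,x^*)$. By continuity and the convexity of $K$, this extends to $K\cap\bar B(x^*,\delta)$. Lemma 2.1 shows that $x^*$ solves the GNEP.

iii) This follows from ii). □

For $\mathcal R=\{\mathbf 1\}$, every $r^m$ equals $\mathbf 1$. We then recover, for the modified algorithm, the statement of [11, Theorem 3.4] with convergence of the whole sequence.

**Corollary 3.4.** *Let $\mathcal R=[1,\infty)^N$. If CFP($r$) has a solution for some positive $r$, then $\{x^m\}$ converges to a solution of the GNEP. This holds, in particular, if $K$ is compact and some $F^r$ is pseudomonotone.*

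*Proof.* The sets $L_r(y)$ do not change when $r$ is multiplied by a positive number, so Theorem 3.3 applies. If $K$ is compact, the variational inequality $g_r(x)=0$ has a solution by Brouwer's theorem. Pseudomonotonicity makes it a solution of CFP($r$). □

## 4. The Polynomial Algorithm

Write $1/s=(1/s_1,\dots,1/s_N)$. We use the following assumptions.

**(A1)** For known $a,\alpha\in(0,1]$ and $H\ge1$, we have $\bar B(0,a)\subset K\subset\bar B(0,1)$, and
$$\|F(x)\|\le1,\qquad\|F(x)-F(y)\|\le H\|x-y\|^\alpha\qquad(x,y\in K).$$

**(A2)** For a known $\kappa\ge1$ and an unknown $\bar s\in[1,\kappa]^N$, the operator $F^{1/\bar s}$ is quasimonotone on $K$.

Any Hölder continuous operator on a convex body satisfies (A1) after translation and scaling. We work in exact real arithmetic. An *operation* is an evaluation of $F$, a projection onto $K$, a linear minimization over $K$, a linear program of polynomial size, a uniform random draw, or an arithmetic step (including square roots).

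Fix $\varepsilon\in(0,1)$ and put
$$S=[1,2\kappa]^N,\qquad K'=(1-\varepsilon/8)K,\qquad\sigma=\Big(\frac{\varepsilon}{8H}\Big)^{1/\alpha},\qquad\gamma_k=a\sigma\Big(\frac{\varepsilon}{16}\Big)^{k+1}\quad(k\ge0).$$
For the current candidate $s\in S$, write $G=F^{1/s}$. Then $\|G\|\le1$ on $K$, and $\|G(x)-G(y)\|\le\varepsilon/8$ whenever $\|x-y\|\le\sigma$.

To *test* $x\in K$ means to compute $g_{1/s}(x)$. The test *succeeds* if $g_{1/s}(x)\le\varepsilon$, and the whole computation then stops with output $(1/s,x)$. If the test fails, then $\|G(x)\|>\varepsilon/2$.

The first lemma is a version of the extragradient ellipsoid method of [1].

**Lemma 4.1.** *Assume (A1). Let $s\in S$, $D\in\{K,K'\}$ and $T_0=1+\lfloor11n^2\ln(2/\gamma_0)\rfloor$. Within $T_0$ ellipsoid steps, each with at most two evaluations of $F$, either a test succeeds or we obtain a nonempty $Y\subset D$ with $|Y|\le T_0$ and*
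$$\max_{y\in Y}\langle G(y),p-y\rangle>\gamma_0\qquad\text{for all }p\in D.\tag{4}$$

*Proof.* Put $\lambda=\sigma\varepsilon/16$, so that $\gamma_0=a\lambda$. Start with the unit ball and $Y=\emptyset$. Let $x$ be the centre of the current ellipsoid.

If $x\notin D$, cut with $\{q:\langle x-P_D(x),q-x\rangle\le0\}$, which contains $D$.

If $x\in D$, test $x$. If the test fails, multiply a maximizer in the definition of $g_{1/s}(x)$ by $1-\varepsilon/8$. This gives $z\in D$ with $\langle G(x),x-z\rangle>7\varepsilon/8$. The point $y=x+\frac\sigma2(z-x)\in D$ satisfies $\|y-x\|\le\sigma$, and so
$$\langle G(y),x-y\rangle\ge\frac\sigma2\Big(\frac{7\varepsilon}8-\frac{\varepsilon}4\Big)=5\lambda .$$
Add $y$ to $Y$ and cut with $\{q:\langle G(y),q-x\rangle\le0\}$.

Suppose that after $T_0$ steps some $p\in D$ satisfies $\langle G(y),p-y\rangle\le\gamma_0$ for all $y\in Y$; this includes the case $Y=\emptyset$. Every $q\in p+\lambda(D-p)\subset D$ then satisfies $\langle G(y),q-y\rangle\le3\lambda$ for all $y\in Y$, so it survives every cut. This set contains a ball of radius $\gamma_0/2$. But $e^{-T_0/(11n)}<(\gamma_0/2)^n$, contradicting Lemma 2.2. □

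We now turn (4) into a violation of quasimonotonicity by two nearby interior points. Put
$$k_0=\lceil\log_2(15\kappa/\gamma_0)\rceil,\qquad\gamma=\gamma_{k_0+1}.$$

**Lemma 4.2.** *Assume (A1) and let $s\in S$. With a number of operations polynomial in $n$, $T_0$ and $k_0$, either a test succeeds or we obtain $u,v\in K$ such that:*

1. *$\bar B(u,\gamma_0)\subset K$, and $F$ has no zero in this ball;*
2. *$\|v-u\|\le\gamma_0/(5\kappa)$;*
3. *$\langle G(u),v-u\rangle\ge2\gamma$ and $\langle G(v),u-v\rangle\ge2\gamma$.*

*Proof.* Assume that all tests fail. At stage $k=0,\dots,k_0$ we have a finite set $Y_k$ and a point $x\in\operatorname{co}Y_k$ with
$$\langle G(y),x-y\rangle\ge\gamma_k\qquad\text{for all }y\in Y_k.\tag{5}$$
For $k=0$, these are supplied by Lemma 4.1 with $D=K'$, followed by Lemma 2.3.

Test $x$ and put $v^k=x-\frac{\gamma_k}2G(x)/\|G(x)\|$. Since $\gamma_k\le\sigma$,
$$\langle G(v^k),x-v^k\rangle\ge\frac{\gamma_k}2\Big(\frac\varepsilon2-\frac\varepsilon8\Big)\ge2\gamma_{k+1}.$$
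As $x\in\operatorname{co}Y_k$, some $u^k\in Y_k$ satisfies $\langle G(v^k),u^k-v^k\rangle\ge2\gamma_{k+1}$. By (5), also $\langle G(u^k),v^k-u^k\rangle\ge\gamma_k/2\ge2\gamma_{k+1}$. Hence $Y_{k+1}=\{u^k,v^k\}$ and the midpoint of these two points satisfy (5) at stage $k+1$.

By induction, the points of stage $k$ lie in the convex set
$$K'+\bar B\Big(0,\sum_{i\le k}\gamma_i/2\Big)\subset K'+\bar B(0,\gamma_0).$$
Since $2\gamma_0\le a\varepsilon/8$, we have $K'+\bar B(0,2\gamma_0)\subset K$. So the ball of radius $\gamma_0$ about each of these points lies in $K$, and all evaluations above are legitimate.

The lengths $l_k=\|v^k-u^k\|$ satisfy $l_0\le2$ and $l_k\le(l_{k-1}+\gamma_k)/2$. Therefore $2^kl_k\le2+\sum_{i\ge1}2^{i-1}16^{-i}\le3$. The pair $(u,v)=(u^{k_0},v^{k_0})$ satisfies items 2 and 3.

Finally, test $u$. Then $\|G(u)\|>\varepsilon/2$, and since $\gamma_0\le\sigma$, item 1 follows. □

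For such a pair, define
$$w=[(v_i-u_i)/s_i]_{i\in I},\qquad Wq=[q_iw_i]_{i\in I}\quad(q\in\mathbb R^N),\qquad U=\{q:\|q\|_\infty<5\kappa\}.$$
Then $Ws=v-u$, and $u+Wq$ lies in the open ball $B(u,\gamma_0)$ for $q\in U$. Let
$$\chi(q)=\begin{cases}1&\text{if }q\in U\text{ and }\langle F(u+Wq),w\rangle>0,\\0&\text{otherwise,}\end{cases}\qquad\qquad\tau=(\gamma/H)^{1/\alpha}.$$
One value of $\chi$ costs one evaluation of $F$.

The next lemma explains the use of inverse weights: $\chi$ drops along the candidate $s$, but never along the true $\bar s$. It replaces the Jacobian criteria for generalized monotonicity of [6], which would require differentiability of $F$.

**Lemma 4.3.** *Assume (A1) and (A2).*

1. *$\chi(q)=1$ if $\|q\|_\infty\le\tau$, and $\chi(q)=0$ if $\|q-s\|_\infty\le\tau$.*
2. *If $t>0$ and $q,\,q+t\bar s\in U$, then $\chi(q+t\bar s)\ge\chi(q)$.*

*Proof.* By Lemma 4.2, $\langle F(u),w\rangle\ge2\gamma$, $\langle F(v),w\rangle\le-2\gamma$ and $\|w\|\le1$. Moving $q$ by at most $\tau$ in the maximum norm changes $\langle F(u+Wq),w\rangle$ by at most $H\tau^\alpha=\gamma$. This proves item 1.

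For item 2, put $\bar G=F^{1/\bar s}$, $y=u+Wq$ and $y'=y+tW\bar s$. For every $z\in K$,
$$\langle\bar G(z),y'-y\rangle=t\langle F(z),w\rangle.\tag{6}$$
Suppose that $\chi(q)=1$. By (6) and continuity, $\langle\bar G(z),y'-z\rangle>0$ for all $z$ in a small ball about $y$, which lies in $K$. Quasimonotonicity gives $\langle\bar G(y'),y'-z\rangle\ge0$ on that ball. Since $\bar G(y')\ne0$, the inequality is strict at the centre $z=y$. By (6), $\chi(q+t\bar s)=1$. □

We extract a cut by averaging $\chi$ at several scales. Random averaging adapted to the current ellipsoid was used by Lee and Valiant [10] to find cuts for star-convex minimization.

Let $E=\{s+Az:\|z\|\le1\}\subset\mathbb R^N$, with $A$ invertible, and put $V=A/(4N^2)$. Suppose that
$$s+V[-1,1]^N\subset S.\tag{7}$$
Then $\|V\xi\|_\infty\le\kappa$ for $\xi\in[-1,1]^N$. Define
$$J=\lceil\log_2(4\kappa/\tau)\rceil,\qquad t_j=2^{j-J-1}\quad(0\le j\le J),$$
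$$\eta=\frac1{200N^3J},\qquad\tau'=\frac{\tau}{16NJ},\qquad Z=\bar s+[0,\tau']^N\subset S.$$
Let $\zeta$ be uniform on $[-\tau/2,\tau/2]^N$ and let $\xi^0,\dots,\xi^J$ be uniform on $[-1,1]^N$, all independent. Put
$$\omega_j=\zeta+\frac12\sum_{k=0}^jt_kV\xi^k,\qquad\Phi_j(q)=\mathbb E\,\chi(q+\omega_j).$$
Note that $\|\omega_j\|_\infty\le\kappa$. Let $\omega_j^{i,\pm}$ denote $\omega_j$ with the $i$-th coordinate of $\xi^j$ replaced by $\pm1$.

A *trial* consists of the following steps.

- Draw $j\in\{0,\dots,J-1\}$ and $\xi\in[-1,1]^N$ uniformly, and set $d=s+V\xi$. Choose $q=t_js$ or $q=(1-t_j)s-t_jd$, each with probability $1/2$.
- With these fixed, and with an independent $\theta$ uniform on $[0,1]$, consider
$$\Delta=\Phi_j(q)-\Phi_j(q+t_jd),$$
$$b_i=\mathbb E\,\chi(q+\theta t_jd+\omega_j^{i,+})-\mathbb E\,\chi(q+\theta t_jd+\omega_j^{i,-})\qquad(i\in I).$$
Replace these $2N+2$ expectations by sample means to obtain $\hat\Delta$ and $\hat b$.

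The trial *passes* if $\hat\Delta\ge1/(6J)$. It is *accurate* if each sample mean has error at most $\eta$.

**Lemma 4.4.** *Assume (A1), (A2) and (7).*

1. *With probability at least $1/(4J)$, a trial has $\Delta\ge1/(4J)$. An accurate trial with this property passes.*
2. *If an accurate trial passes, then $\langle\hat b,V^{-1}(z-d)\rangle>0$ for every $z\in Z\cap E$.*

*Proof.* (1) We have $t_0\le\tau/(8\kappa)$, so $\|\omega_0\pm t_0s\|_\infty\le\tau$. Lemma 4.3(1) gives
$$\Phi_0(t_0s)=1,\qquad\Phi_0((1-t_0)s)=0.$$
Fix $j$. Since $t_{j+1}=2t_j$ and the law of $\xi$ is symmetric, the means of $\Delta$ over $\xi$ for the two choices of $q$ are
$$\Phi_j(t_js)-\Phi_{j+1}(t_{j+1}s)\qquad\text{and}\qquad\Phi_{j+1}((1-t_{j+1})s)-\Phi_j((1-t_j)s).$$
Because $t_J=1/2$, these $2J$ numbers add up to $1$. Thus $\mathbb E\Delta=1/(2J)$. As $\Delta\le1$, the probability bound follows. An accurate trial has $|\hat\Delta-\Delta|\le2\eta\le1/(24J)$, which gives the second assertion.

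(2) Shifting one coordinate of $\zeta$ by $h$ changes its law by at most $|h|/\tau$ in total variation. Hence $\Phi_j$ is $(1/\tau)$-Lipschitz in each coordinate, and so is the function obtained by averaging over all the variables except $\xi^j$.

The function $\Phi_j$ is the average of this continuous function over a translate of the parallelepiped $\frac12t_jV[-1,1]^N$. It is therefore continuously differentiable, and differentiation along the edges gives
$$t_j\,(V^T\nabla\Phi_j(p))_i=\mathbb E\,\chi(p+\omega_j^{i,+})-\mathbb E\,\chi(p+\omega_j^{i,-}).$$
By Lemma 4.3(2), $\langle\nabla\Phi_j(p),\bar s\rangle\ge0$ when $\|p\|_\infty<4\kappa$. Points of the segment $[q,q+t_jd]$ have maximum norm at most $3\kappa$. Consequently, the vector
$$c=t_j\int_0^1\nabla\Phi_j(q+\theta t_jd)\,\mathrm d\theta$$
satisfies
$$V^Tc=b,\qquad\langle c,d\rangle=-\Delta,\qquad\langle c,\bar s\rangle\ge0,\qquad\|c\|_\infty\le1/\tau.$$

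An accurate trial that passes has $\Delta\ge1/(8J)$. For $z\in Z\cap E$ we obtain
$$\langle b,V^{-1}(z-d)\rangle=\langle c,\bar s\rangle+\langle c,z-\bar s\rangle+\Delta\ge\frac1{8J}-\frac{N\tau'}\tau=\frac1{16J}.$$
Moreover, $\|V^{-1}(z-d)\|\le4N^2+\sqrt N\le5N^2$ and $\|\hat b-b\|\le2\eta\sqrt N$. Replacing $b$ by $\hat b$ therefore changes the left side by at most $10\eta N^3=1/(20J)$, and it remains positive. □

Set
$$T_1=1+\Big\lfloor11N^2\ln\frac{2\kappa\sqrt N}{\tau'}\Big\rfloor,\qquad T_2=\lceil4J\ln(4T_1)\rceil,\qquad T_3=\lceil\eta^{-2}\ln(16(N+1)T_1T_2)\rceil.$$

**Algorithm 4.1.**

**Initial step:** Let $E$ be the ball of radius $\kappa\sqrt N$ about the centre of $S$.

**Iterative step:** Let $s$ be the centre of $E$.

a) If (7) fails, choose $d\in(s+V[-1,1]^N)\setminus S$. Cut $E$ with a coordinate half-space that contains $S$ and has $d$ on its boundary.

b) If (7) holds, apply Lemma 4.2 to $s$, stopping if a test succeeds. Otherwise perform $T_2$ independent trials, with $T_3$ samples for each mean. If some trial passes with $\hat b\neq0$, take the first one and cut $E$ with $\{z:\langle\hat b,V^{-1}(z-d)\rangle\ge0\}$. If there is no such trial, leave $E$ unchanged.

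After $T_1$ iterations, which we call a *round*, return to the initial step.

Condition (7) is checked from the absolute row sums of $V$. In both a) and b), $d=s+Az^0$ with $\|z^0\|\le\sqrt N/(4N^2)\le1/(4N)$, so Lemma 2.2 applies.

**Theorem 4.5.** *Assume (A1) and (A2). With probability one, Algorithm 4.1 stops and returns $r\in[1/(2\kappa),1]^N$ and $x\in K$ with $g_r(x)\le\varepsilon$. Its expected number of operations is bounded by a polynomial in*
$$n,\qquad1/\alpha,\qquad\Lambda=\ln\frac{2H\kappa}{a\varepsilon}.$$
*A bound of the same form holds for computing an $\varepsilon$-equilibrium of the GNEP.*

*Proof.* The algorithm stops only at a successful test, so its output is always correct. Consider one round.

By Hoeffding's inequality, a sample mean has error greater than $\eta$ with conditional probability at most $2e^{-2T_3\eta^2}$. There are at most $(2N+2)T_1T_2$ means in the round. Hence the probability that some trial is inaccurate is at most $1/4$.

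By Lemma 4.4(1), the probability that some group of $T_2$ trials contains none with $\Delta\ge1/(4J)$ is at most $T_1e^{-T_2/(4J)}\le1/4$.

Suppose that neither event occurs and that the algorithm does not stop during the round. Initially $Z\subset E$. If $Z\subset E$ before an iteration, then that iteration makes a cut which retains $Z$. In step a) this holds because $Z\subset S$. In step b) it follows from Lemma 4.4, whose strict inequality also shows that $\hat b\ne0$.

Thus $T_1$ cuts are made, and the final ellipsoid contains $Z$, hence a ball of radius $\tau'/2$. This contradicts Lemma 2.2, because
$$e^{-T_1/(11N)}<\Big(\frac{\tau'}{2\kappa\sqrt N}\Big)^N.$$
Each round therefore stops the algorithm with probability at least $1/2$, and the expected number of rounds is at most two.

Finally, $\ln(1/\gamma_0)$ and $k_0$ are $O(\Lambda/\alpha)$. Hence $\ln(1/\gamma)=O(\Lambda^2/\alpha)$, and both $\ln(1/\tau)$ and $J$ are $O(\Lambda^2/\alpha^2)$. As $N\le n$, all of $T_0,\dots,T_3$ are polynomially bounded. For the last assertion, run the algorithm with accuracy $\varepsilon/(2\kappa)$ and apply Lemma 2.1. □

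The algorithm does not have to identify $\bar s$, and the returned weights need not make $F$ quasimonotone. If (A2) is replaced by the weighted Minty condition, a grid search gives a weaker bound.

**Proposition 4.6.** *Assume (A1), and let CFP($\bar r$) have a solution for some unknown $\bar r\in[1/\kappa,1]^N$. Then $r\in[1/\kappa,1]^N$ and $x\in K$ with $g_r(x)\le\varepsilon$ can be found with at most $2T_0(3/\gamma_0)^N$ evaluations of $F$.*

*Proof.* Choose a grid of at most $(3/\gamma_0)^N$ points $r\in[1/\kappa,1]^N$ that approximates this cube within $\gamma_0/2$ in the maximum norm. For each of them, apply Lemma 4.1 with $D=K$ and $s=1/r$.

Let $\bar x$ solve CFP($\bar r$). For a grid point with $\|r-\bar r\|_\infty\le\gamma_0/2$, inequality (1) gives $\langle F^r(y),\bar x-y\rangle\le\gamma_0$ for all $y\in K$. So (4) is impossible for this $r$, and a test succeeds. □

## 5. Test Problems

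Both problems below are treated analytically.

**Problem 1.** Let $K$ be the unit disc, with two scalar players, and let
$$F(x)=e^{-\|x\|^2}(x_1+4x_2,\ x_2-x_1),\qquad h_i(x)=\int_0^{x_i}F_i(x(i,\rho))\,d\rho .$$
As a function of $x_i$, each $F_i$ has a single zero, where it passes from negative to positive. So the losses are pseudo-convex.

For $r=(1,4)$, the operator $F^r$ is a positive function times a monotone linear map, and hence is pseudomonotone. Corollary 3.4 applies, and so does Theorem 4.5 after scaling $F$. No weights make $F$ monotone, since $F_1(t,0)=te^{-t^2}$ decreases near $t=1$.

With equal weights, $g_{\mathbf 1}(x)=0$ requires $F(x)=-\mu x$ for some $\mu\ge0$. The underlying matrix has eigenvalues $1\pm2\sqrt{-1}$, so $x=0$. But $f_{\mathbf 1}((t,-t),0)<0$ for $t\ne0$. Thus no $x^*$ is a local minimizer of $f_{\mathbf 1}(\cdot,x^*)$. By [11, Theorem 3.4(ii)], no run of the algorithm of [11] converges on this game.

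**Problem 2.** We construct games that satisfy the weighted Minty condition but are expensive to solve. We use the following theorem of Babichenko [3].

*There are constants $\lambda_0,\epsilon_0,c_0>0$ with the following property for all large $m$. A randomized algorithm that, for every map $T:[0,1]^m\to[0,1]^m$ which is $\lambda_0$-Lipschitz in the maximum norm, finds $u$ with $\|T(u)-u\|_\infty\le\epsilon_0$ with probability at least $1/2$, needs at least $2^{c_0m}$ evaluations of $T$ in the worst case.*

**Proposition 5.1.** *There is an absolute constant $C$ such that, for all integers $N\ge4$ and $q\ge2$, there is a family of $N$-player games on one convex body $K\subset\mathbb R^n$, with $n\le CN\ln q$, having the following properties.*

1. *Each loss is convex in its player's variable. The diameter of $K$, the inverse of its inradius, $\max_K\|F\|$ and the Lipschitz constant of $F$ are at most $C\sqrt n$.*
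2. *In each game, CFP($r$) has a solution for some $r\in[1,2]^N$.*
3. *Let $\varepsilon=1/(Cq^2N^2\ln q)$. A randomized algorithm that accesses the game through $F$, and finds an $\varepsilon$-equilibrium of each game with probability at least $2/3$, needs at least $q^{N-3}/6-1$ evaluations in the worst case.*

*Proof.* Put $k=N-2$. Choose $m=O(N\ln q)$ large enough for the quoted theorem and such that $2^{c_0m}\ge q^N$. There are $k$ scalar players $t_1,\dots,t_k$ and two further players $u,v\in[0,1]^m$. The feasible set is
$$K=\{t\in\mathbb R^k:t\ge0,\ \|t\|\le1\}\times[0,1]^m\times[0,1]^m.$$

For $r\in\{1,1+1/q,\dots,2\}^{k-1}\times\{1\}$, put $t^r=r/\|r\|$. We have $t^r_k\ge1/(2\sqrt k)$ and
$$(r_i-r_i')\,t^r_k=(t_i^r-t_i^{r'})-r_i'(t_k^r-t_k^{r'}).$$
Hence $\|t^r-t^{r'}\|\ge1/(6q\sqrt k)$ for $r\ne r'$. With $\beta=1/(12q\sqrt k)$, the open balls $B(t^r,\beta)$ are disjoint, and there are more than $q^{N-3}$ of them.

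Put $\theta_0=\beta^2/(8m)$ and
$$\theta_r(t)=\theta_0\Big(1-\max\{0,\,1-\|t-t^r\|^2/\beta^2\}^2\Big).$$
Then $0\le\theta_r(t)\le\|t-t^r\|^2/(4m)$, and $\theta_r=\theta_0$ outside $B(t^r,\beta)$. For each $r$ and each map $T$ as in the quoted theorem, consider the losses
$$h_i=-t_i\quad(i\le k),\qquad h_{k+1}=\tfrac12\theta_r(t)\|u-v\|^2,\qquad h_{k+2}=\tfrac12\theta_r(t)\|v-T(u)\|^2.$$
Item 1 follows from $\theta_r\le\theta_0$, $\|\nabla\theta_r\|\le4\theta_0/\beta$, and the fact that $K$ contains a ball of radius $1/(2\sqrt k)$.

For $y=(t,u,v)\in K$,
$$f_{(r,1,1)}(y,(t^r,0,0))\ge\|r\|\,(1-\langle t^r,t\rangle)-2m\theta_r(t)\ge\tfrac12\|t-t^r\|^2-2m\theta_r(t)\ge0.$$
This proves item 2.

Choose $C$ so large that $\varepsilon\le\theta_0\epsilon_0^2/4$. Let $(t,u,v)$ be an $\varepsilon$-equilibrium with $t\notin B(t^r,\beta)$. The deviations from $u$ to $v$ and from $v$ to $T(u)$ give
$$\theta_0\|u-v\|^2\le\varepsilon,\qquad\theta_0\|v-T(u)\|^2\le\varepsilon.$$
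Hence $\|T(u)-u\|\le\epsilon_0$.

Suppose that an algorithm as in item 3 uses at most $M$ evaluations, where $M+1\le q^{N-3}/6$. Given $T$, run it for at most $M$ evaluations with $\theta_r$ replaced by the constant $\theta_0$. This costs at most $M$ evaluations of $T$.

Draw $r$ uniformly, independently of this run. With probability at least $5/6$, neither a query nor the output has its $t$-component in $B(t^r,\beta)$. In that case the run coincides with the run on the game $(r,T)$ that uses the same random choices. So, with probability at least $2/3-1/6=1/2$, the output satisfies $\|T(u)-u\|_\infty\le\epsilon_0$. Since $M<2^{c_0m}$, this contradicts the quoted theorem. □

For Lipschitz pseudo-gradients on convex bodies, with unknown weights in a known range, the results compare as follows.

1. Under weighted quasimonotonicity, the expected cost is polynomial in $n$ and $\ln(1/\varepsilon)$, for any number of players.
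2. Under the weighted Minty condition alone, Algorithm 3.1 still converges. For fixed $N\ge4$, however, the worst-case number of evaluations lies between $\varepsilon^{-(N-3)/2}$ and $\varepsilon^{-2N}$, up to factors polynomial in $n$, $H/a$ and $\ln(1/\varepsilon)$ (Propositions 4.6 and 5.1).
3. Taking $q=2$ in Proposition 5.1 shows that the cost under the weighted Minty condition can be exponential in $N$, even with one shared constraint and weights in $[1,2]$.
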